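# On the limits of thresholded linear smoothers in classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbour rules, local polynomial rules and kernel ridge regression all classify by the sign of a weighted sum of the training labels. We determine how fast the excess misclassification risk of any such rule can decay. For halfspaces in fixed dimension $d$ with bounded label noise, the best rate is $n^{-1/d}$ up to a logarithmic factor, whereas empirical risk minimization attains nearly $1/n$. For high-dimensional Gaussian inputs, excess risk $\varepsilon$ requires $d^{\Omega(1/\varepsilon^2)}$ samples. For $\beta$-smooth decision boundaries with a constant noise level, the exact rate is $n^{-\beta/(2\beta+d-2)}$ if $d\ge3$ and $(n\log n)^{-1/2}$ if $d=2$. This is polynomially slower than the minimax rate for every $\beta>1$. For single-index models, the exact rate is the same as without the index structure. The exponents of $n$ do not change if the best of $n^{o(1)}$ such rules is chosen in hindsight.

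## 1 Introduction

A common way to build a classifier is to smooth the labels and take the sign of the result. Nearest neighbour rules are of this form. So are kernel ridge regression, Gaussian process regression, and neural tangent models trained with the squared loss. In this work we ask whether such rules can compete with empirical risk minimization and with neural networks when the decision boundary is simple.

The question goes back to the discovery of fast rates in classification [17], which suggested that plug-in rules are generally slower than empirical risk minimizers. Audibert and Tsybakov [1] refuted this for Hölder regression functions, where a thresholded local polynomial estimator is minimax optimal. Their result leaves open what happens in the models where fast rates were first found, which restrict the decision boundary and allow the regression function to jump. The question cannot be answered through regression lower bounds, since a poor estimate of a function can still have the correct sign [19].

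We answer it for all thresholded linear smoothers. If the noise level may vary with the input, however slightly, these rules suffer from the curse of dimensionality even when the boundary is a hyperplane. If the noise level is constant, they can exploit the smoothness of the boundary, but only in part, and we find their exact rate. We also show that they gain nothing from a single-index structure.

Turning to earlier work, linear estimators are known to be suboptimal in squared loss for images with edges [14, 11] and for inhomogeneous Besov classes [9]. Giordano, Ray and Schmidt-Hieber [10] prove the suboptimality of Gaussian process regression for generalized additive models. In classification, kernel rules are optimal under certain smoothness conditions [15], and their error rates have been computed in Gaussian feature models [6]. Awasthi et al. [2] show that one particular rule, the averaging algorithm, fails under bounded noise. Lower bounds for arbitrary kernels concern the dimension or margin of an embedding [3, 12], or approximation ratios under adversarial distributions [7]. Dimension bounds give nothing for halfspaces, which have an exact $(d+1)$-dimensional representation. For the classes studied here, we know of no earlier bound for all thresholded linear smoothers that exceeds the unrestricted minimax rate.

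The regression bounds use the convexity of the loss, which is unavailable here. We replace it by a stability property of weighted majority votes, extending results for independent label flips [4, 20] to strongly dependent flips. The dependence is controlled by averaging over many nearly orthogonal alternatives, as is done for squared loss in [10, Lemma 7].

## 2 Main results

### 2.1 Problem setup and label-linear classifiers

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, where $d\ge2$. The law $P$ of $X$ is known, and $\eta(x)=E[Y\mid X=x]$ is unknown. The excess risk of a classifier $f$ is
$$\mathcal E_\eta(f)=\int|\eta(x)|\,1\{f(x)\ne\operatorname{sgn}\eta(x)\}\,dP(x).$$
Except in Theorem 2, $P$ is uniform on $Q=[-1/2,1/2]^d$.

**Notation.** We set $\operatorname{sgn}0=1$ and write $x=(x',x_d)$. The Euclidean norm is $|\cdot|$, and $\sigma$ is the uniform distribution on the unit sphere. The inner product and norm of $L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. The Hölder norm $\|\cdot\|_{C^\beta}$ bounds all derivatives of order less than $\beta$ and the Hölder constants of the highest ones. The constants $c,C>0$ may change from line to line.

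**Definition 1.** A classifier is *label-linear* if it has the form
$$\hat f(x)=\operatorname{sgn}\Big(b(x)+\sum_{i=1}^n w_i(x)Y_i\Big),$$
where $b(x)$ and $w_i(x)$ are measurable functions of $x$, of $X_1,\dots,X_n$, and of auxiliary randomness independent of the sample.

The weights may be negative, non-local and tailored to $n$, to $P$ and to the class of regression functions. Kernel ridge regression is therefore covered for every kernel, including kernels learned from unlabelled data.

In practice, tuning parameters are chosen using the labels. To allow for this, define for a class $\mathcal F$ of regression functions
$$R_{n,M}(\mathcal F)=\inf_{\hat f_1,\dots,\hat f_M}\ \sup_{\eta\in\mathcal F}\ E_\eta\min_{m\le M}\mathcal E_\eta(\hat f_m),$$
where the infimum is over label-linear classifiers. A lower bound on $R_{n,M}$ applies to every way of selecting among $M$ candidates, such as cross-validation over a grid. We write $R_n=R_{n,1}$.

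### 2.2 Lower bounds for halfspaces with bounded noise

For $0<h<H\le1$, let $\mathcal H$ consist of all $\eta$ such that
$$h\le|\eta|\le H,\qquad \operatorname{sgn}\eta(x)=\operatorname{sgn}(u\cdot x-t)\quad\text{for some }|u|=1,\ |t|\le1.$$
The labels are those of a halfspace, flipped with an input-dependent probability between $(1-H)/2$ and $(1-h)/2$. The case $H=1$ is the usual Massart noise model.

**Theorem 1.** *There are $c,C>0$, depending only on $d,h,H$, such that for all $n\ge2$ and $M\ge1$,*
$$R_{n,M}(\mathcal H)\ge cM^{-C}n^{-1/d},\qquad R_n(\mathcal H)\le C\Big(\frac{\log n}{n}\Big)^{1/d}.$$

Empirical risk minimization has excess risk $O(d\log n/(nh))$ on this class [18]. The upper bound in Theorem 1 is attained by a majority vote in a small ball, which only uses that the $\rho$-neighbourhood of the boundary has volume $O(\rho)$. Up to a logarithm, no choice of kernel can therefore take advantage of the boundary being flat. Some polynomial dependence on $M$ is necessary, because $M$ fixed halfspaces approximate every halfspace to within $O(M^{-1/d})$.

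The next result describes the dependence on the dimension.

**Theorem 2.** *Let $P=N(0,I_d)$, fix $M$, and let $N(\varepsilon)$ be the smallest $n$ with $R_{n,M}(\mathcal H)\le\varepsilon$. There are $c,C>0$, depending only on $h,H,M$, such that for $\varepsilon\le c$ and $d\ge\varepsilon^{-2}$,*
$$(2d\varepsilon^2)^{c/\varepsilon^2}\le N(\varepsilon)\le d^{\,C\varepsilon^{-2}\log(1/\varepsilon)}.$$

For fixed $h$, the same problem can be solved with time and sample size polynomial in $d$ and $1/\varepsilon$ [8]. At accuracy $\varepsilon=d^{-1/2}$, label-linear rules need $2^{cd}$ samples.

The reason for both bounds is as follows. Shifting the hyperplane by $\delta$ changes $\eta$ on a thin slab. A small adjustment of the noise level turns this change into an oscillating ridge function, and such functions are nearly orthogonal for different directions $u$. The weights at a test point cannot depend on $u$, so they correlate with few of these changes. For most directions, the prediction then stays the same while the boundary moves across the test point.

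### 2.3 Exact rates for smooth boundaries and single-index models

We next fix the noise level. For $\beta>1$, $L>0$ and $0<h<1$, let $\mathcal B$ be the class of boundary fragments
$$\eta(x)=h\operatorname{sgn}(g(x')-x_d),\qquad \|g\|_{C^\beta}\le L,\quad |g|\le1/4.$$

**Theorem 3.** *Let $\delta_n=n^{-\beta/(2\beta+d-2)}$ if $d\ge3$, and $\delta_n=(n\log n)^{-1/2}$ if $d=2$. There are $c,C>0$, depending only on $d,\beta,L,h$, such that for all $n\ge2$ and $M\ge1$,*
$$R_{n,M}(\mathcal B)\ge cM^{-C}\delta_n,\qquad R_n(\mathcal B)\le C\delta_n.$$

The minimax rate on $\mathcal B$ is $n^{-\beta/(\beta+d-1)}$ [14, 17], and deep ReLU networks attain it up to logarithms [13]. Label-linear rules are polynomially slower for every $\beta>1$ and $d\ge2$. Their exponent never exceeds $1/2$, although the minimax exponent tends to one as $\beta\to\infty$.

Finally, we consider the setting of [1] with an added index structure. For $\beta,L,C_0>0$ and $\alpha\ge0$, let $\mathcal S$ consist of all $\eta(x)=g(u\cdot x)$ with $|u|=1$, $|g|\le1$ and $\|g\|_{C^\beta}\le L$ that satisfy the margin condition
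$$P(0<|\eta|\le y)\le C_0y^\alpha\qquad\text{for all }y>0.$$

**Theorem 4.** *Let $\alpha\beta<1$. There are $c,C>0$, depending only on $d,\alpha,\beta,L,C_0$, such that for all $n\ge2$ and $M\ge1$,*
$$R_{n,M}(\mathcal S)\ge cM^{-C}n^{-\frac{\beta(1+\alpha)}{2\beta+d}},\qquad R_n(\mathcal S)\le Cn^{-\frac{\beta(1+\alpha)}{2\beta+d}}.$$

The upper bound is the rate of [1] for arbitrary $d$-variate Hölder functions. In contrast, $\mathcal S$ has supremum norm entropy $O(\varepsilon^{-1/\beta})$, so empirical risk minimization over a net attains $n^{-\beta(1+\alpha)/(2\beta+1+\alpha\beta)}$ [1, Section 4]. That exponent does not depend on $d$ and is larger for every $d\ge2$.

## 3 Discussion

Theorems 1 and 3 show that label-linear rules are very sensitive to the noise model. Under constant noise, their exponent approaches $1/2$ in every dimension as the boundary becomes smoother. Once the noise level can vary in an arbitrarily short interval, the exponent is $1/d$ even for hyperplanes.

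Several questions remain. Theorem 1 leaves a logarithmic gap in the rate, and Theorem 2 leaves one in the exponent. We have not optimized the dependence on $M$, and we do not cover tuning over a continuum of parameters. The proofs use label noise, so they give no bound for noiseless problems. Support vector machines and kernel logistic regression are not label-linear, and our results do not apply to them.

## 4 Proofs

We use two classical inequalities. For a real random variable $\xi$, let $\mathcal Q(\xi;\ell)=\sup_y\Pr(y\le\xi\le y+\ell)$. The Kolmogorov–Rogozin inequality [21] states that for independent $\xi_i$ and $0<\ell_i\le\ell$,
$$\mathcal Q\Big(\sum_i\xi_i;\ell\Big)\le C\ell\Big(\sum_i\ell_i^2\big(1-\mathcal Q(\xi_i;\ell_i)\big)\Big)^{-1/2},\tag{1}$$
where $C$ is universal. The matrix Khintchine inequality [16, Section 7] states that for symmetric matrices $B_i$, independent random signs $\epsilon_i$ and integers $p\ge1$,
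$$E\operatorname{tr}\Big(\sum_i\epsilon_iB_i\Big)^{2p}\le(2p-1)^p\operatorname{tr}\Big(\sum_iB_i^2\Big)^p.\tag{2}$$

This section proves the lower bounds in Theorems 1 and 2. The other lower bounds are proved in Appendix A, and all upper bounds in Appendix B.

### 4.1 Stability of weighted votes

**Lemma 5.** *Let $H<1$, and let $(\mu,\mu')$ be a random pair of vectors in $[-H,H]^n$ such that*
$$E\big(v\cdot(\mu-\mu')\big)^2\le\kappa|v|^2\qquad\text{for all }v\in\mathbb R^n.$$
*Let $U_1,\dots,U_n$ be uniform on $[-1,1]$, independent of each other and of $(\mu,\mu')$. Set $Y_i=\operatorname{sgn}(\mu_i-U_i)$ and $Y_i'=\operatorname{sgn}(\mu_i'-U_i)$. Then for all $b\in\mathbb R$ and $w\in\mathbb R^n$,*
$$\Pr\big(\operatorname{sgn}(b+w\cdot Y)\ne\operatorname{sgn}(b+w\cdot Y')\big)\le C_H\kappa^{1/6},$$
*where $C_H$ depends only on $H$.*

*Proof.* We may assume $0<\kappa\le1$ and $|w_1|\ge|w_2|\ge\cdots$. As is usual for threshold functions [23], we treat the largest weights separately. Put
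$$m=\lceil\kappa^{-1/3}\rceil,\qquad T^2=\sum_{i>m}w_i^2,\qquad \Delta=\sum_{i>m}w_i(Y_i-Y_i').$$
We have $\Pr(Y_i\ne Y_i')=E|\mu_i-\mu_i'|/2\le\sqrt\kappa/2$. Hence the first $m$ labels all agree except with probability $m\sqrt\kappa/2\le\kappa^{1/6}$. This settles the case $T=0$.

Let $T>0$ and $\ell=T/\sqrt m$. Conditioning on $(\mu,\mu')$ gives
$$E\Delta^2\le E\Big(\sum_{i>m}w_i(\mu_i-\mu_i')\Big)^2+2\sum_{i>m}w_i^2E|\mu_i-\mu_i'|\le3\sqrt\kappa\,T^2,$$
so $\Pr(|\Delta|>\ell)\le3m\sqrt\kappa$. If the first $m$ labels agree and $|\Delta|\le\ell$, the two signs can differ only when $|b+w\cdot Y|\le\ell$.

Apply (1), conditionally on $(\mu,\mu')$, to the nonzero terms $w_iY_i$ with $\ell_i=\min(|w_i|,\ell)$. Since $\ell_i<2|w_i|$, we have $\mathcal Q(w_iY_i;\ell_i)\le(1+H)/2$. Moreover, $\sum_i\ell_i^2\ge m\ell^2$. Indeed, if $|w_m|\ge\ell$ the first $m$ terms contribute $m\ell^2$, and otherwise the remaining terms contribute $T^2=m\ell^2$. Therefore
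$$\Pr(|b+w\cdot Y|\le\ell)\le C\big((1-H)m\big)^{-1/2}.$$
The three probabilities sum to at most $4m\sqrt\kappa+C((1-H)m)^{-1/2}\le C_H\kappa^{1/6}$. ∎

### 4.2 A general lower bound for the excess risk

Let $\nu$ be a measure of mass at most one on a Euclidean parameter set, and let $\psi_\theta(z)$ be jointly measurable with $|\psi_\theta|\le2$. Define
$$\hat\kappa=\sup_{|v|\le1}\int\Big(\sum_{i=1}^nv_i\psi_\theta(X_i)\Big)^2d\nu(\theta),$$
$$\Lambda=\sup_{\|f\|_2\le1}\int\langle f,\psi_\theta\rangle^2d\nu(\theta),\qquad D(z)=\int\psi_\theta(z)^2d\nu(\theta).$$
By Bessel's inequality, $\Lambda$ is small if $\nu$ is spread over many orthogonal functions. Because the weights may depend on the design, we need its empirical version $\hat\kappa$. The first bound below adapts an argument of Rudelson [22].

**Lemma 6.** *For every integer $p\ge1$,*
$$E\hat\kappa\le2n\Lambda+8p\Big(n\int D^p\,dP\Big)^{1/p}.\tag{3}$$
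*Moreover,*
$$E\hat\kappa\le E\max_{i\le n}D(X_i)+2n\sqrt\Lambda.\tag{4}$$

*Proof.* Let $\Phi_i\in L^2(\nu)$ be the function $\theta\mapsto\psi_\theta(X_i)$, let $\Gamma$ be the Gram matrix of the $\Phi_i$, and put $B_i=\Phi_i\otimes\Phi_i$. In operator norm, $\hat\kappa=\|\Gamma\|=\|\sum_iB_i\|$. An operator and its adjoint have the same norm, so $\|EB_1\|=\Lambda$. By symmetrization,
$$E\hat\kappa\le n\Lambda+2E\Big\|\sum_i\epsilon_iB_i\Big\|.$$

Let $V=\operatorname{diag}(D(X_i))$. The operator $\sum_iB_i^2=\sum_iD(X_i)B_i$ has the same nonzero eigenvalues as $V^{1/2}\Gamma V^{1/2}\preceq\hat\kappa V$. Applying (2) on the span of the $\Phi_i$ gives
$$E_\epsilon\Big\|\sum_i\epsilon_iB_i\Big\|\le\sqrt{2p\hat\kappa}\,(\operatorname{tr}V^p)^{1/(2p)}.$$
With $q=(n\int D^pdP)^{1/p}$, the Cauchy–Schwarz and Jensen inequalities yield
$$E\hat\kappa\le n\Lambda+2\sqrt{2pq\,E\hat\kappa}\le n\Lambda+\tfrac12E\hat\kappa+4pq,$$
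which proves (3).

For (4), bound $\|\Gamma\|$ by its largest diagonal entry plus the Frobenius norm of its off-diagonal part, and use $E\Gamma_{12}^2\le\Lambda\,ED(X_2)\le4\Lambda$. ∎

**Lemma 7.** *Let $\theta$ have law $\pi$. For each $\theta$, let $A_\theta\subset\mathbb R^d$, and let $\eta_{\theta0},\dots,\eta_{\theta M}\in\mathcal F$ be bounded in absolute value by $H<1$, all jointly measurable. Suppose that $a,s,\tau>0$ satisfy the following conditions.*

*(i) For every $x$, $\pi(\theta:x\in A_\theta)\le a$.*

*(ii) For every $\theta$ and $j\ne j'$, there is a subset of $A_\theta$ of $P$-measure at least $sa$ on which $\eta_{\theta j}$ and $\eta_{\theta j'}$ have opposite signs and absolute values at least $\tau$.*

*(iii) For every $x$ and $j\ne j'$, the quantity $\hat\kappa$ formed from*
$$d\nu_x(\theta)=a^{-1}1\{x\in A_\theta\}\,d\pi(\theta),\qquad\psi_\theta=\eta_{\theta j}-\eta_{\theta j'}$$
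*satisfies $E\hat\kappa\le\big(s/(2C_HM^3)\big)^6$.*

*Then $R_{n,M}(\mathcal F)\ge\tau sa/(4M)$.*

*Proof.* Fix label-linear classifiers $\hat f_1,\dots,\hat f_M$. Draw $\theta$, the design, the auxiliary randomness and $U_1,\dots,U_n$ independently. The labels $\operatorname{sgn}(\eta_{\theta j}(X_i)-U_i)$ then form a sample with regression function $\eta_{\theta j}$. Let $\hat f_m^j$ be the $m$th classifier trained on these labels.

There are $M+1$ values of $j$ and only $M$ classifiers. For each realization, some index $m$ therefore minimizes $\mathcal E_{\eta_{\theta j}}(\hat f_m^j)$ for two different values $j,j'$. At every point of the set in (ii), either one of $\hat f_m^j,\hat f_m^{j'}$ has the wrong sign for its own regression function, or the two disagree. Consequently,
$$\tau sa\le\sum_{j=0}^M\min_m\mathcal E_{\eta_{\theta j}}(\hat f_m^j)+\tau\sum_{m=1}^M\sum_{j<j'}P\big(x\in A_\theta:\hat f_m^j(x)\ne\hat f_m^{j'}(x)\big).\tag{5}$$

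Condition on $x$, the design and the auxiliary randomness. This fixes the weights and leaves the law of $\theta$ unchanged. Apply Lemma 5 with $\mu_i=\eta_{\theta j}(X_i)$ and $\mu_i'=\eta_{\theta j'}(X_i)$, where $\theta$ is drawn from $\nu_x$, and with $\mu=\mu'=0$ on the remaining probability. By Fubini's theorem, Jensen's inequality and (iii), each probability in (5) has expectation at most
$$aC_H\sup_x(E\hat\kappa)^{1/6}\le\frac{sa}{2M^3}.$$
There are at most $M^3$ such terms. Taking expectations in (5) gives
$$\frac{\tau sa}2\le(M+1)\sup_{\eta\in\mathcal F}E_\eta\min_m\mathcal E_\eta(\hat f_m),$$
and $M+1\le2M$. ∎

In all our applications $s=c/M$, so (iii) takes the form $E\hat\kappa\le cM^{-24}$.

### 4.3 Construction of the alternatives for Theorems 1 and 2

For $\zeta:\mathbb R\to\mathbb R$ and $\delta>0$, write $\zeta_{u,t}(z)=\zeta((u\cdot z-t)/\delta)$. The following inequality is the Fourier computation underlying ridgelet analysis [5].

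**Lemma 8.** *Let $P$ be uniform on $Q$. Suppose that $|\zeta|\le B$, that $\zeta$ vanishes outside $[-B,B]$, and that $\int y^l\zeta(y)dy=0$ for $0\le l<d$. Then for all $f\in L^2(P)$,*
$$\iint\langle f,\zeta_{u,t}\rangle^2\,dt\,d\sigma(u)\le C(d,B)\,\delta^{d+1}\|f\|_2^2.$$

*Proof.* Extend $f$ by zero. The Fourier transform of $t\mapsto\langle f,\zeta_{u,t}\rangle$ at $r$ has modulus $\delta|\hat\zeta(\delta r)||\hat f(ru)|$. The moment conditions give $|\hat\zeta(r)|\le C\min(1,|r|^d)$, and hence $|\hat\zeta(r)|^2\le C|r|^{d-1}$. By Plancherel's identity, the left side is at most
$$C\delta^{d+1}\iint|\hat f(ru)|^2|r|^{d-1}dr\,d\sigma(u).$$
In polar coordinates, this integral is a constant multiple of $\|f\|_2^2$. ∎

In the next two proofs we may assume $H<1$, since decreasing $H$ shrinks the class. Put $h_0=(h+H)/2$.

*Proof of the lower bound in Theorem 1.* Let $\gamma=(H-h)/2$ and $B=d^2/\gamma$. For $0\le j\le M$, let $r_j$ be the orthogonal projection of $2h_01_{[0,j/M)}$ onto the polynomials of degree less than $d$ in $L^2[-B,B]$, extended by zero. Expanding in Legendre polynomials shows that the projection kernel is bounded by $\sum_{l<d}(2l+1)/(2B)=d^2/(2B)$. Thus $|r_j|\le\gamma$. Define
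$$g_j(y)=h_0\operatorname{sgn}(y-j/M)+r_j(y).$$
Then $h\le|g_j|\le H$, and $g_j$ has the sign of $y-j/M$. Since $g_j-g_0=r_j-2h_01_{[0,j/M)}$, each difference $g_j-g_{j'}$ satisfies the assumptions of Lemma 8.

Let $\theta=(u,t)$, where $u\sim\sigma$ and $t$ is independent and uniform on $[-1/8,1/8]$. For $\delta\le1/8$, set
$$\eta_{\theta j}(z)=g_j\Big(\frac{u\cdot z-t}\delta\Big),\qquad A_\theta=\{z\in Q:0\le u\cdot z-t<\delta\}.$$
These functions belong to $\mathcal H$, and (i) holds with $a=4\delta$. Any two of them have opposite signs on a slab of width at least $\delta/M$ contained in $\{|u\cdot z|\le1/4\}$. As $Q$ contains the centred ball of radius $1/2$, (ii) holds with $\tau=h$ and $s=c/M$.

The density of $\nu_x$ with respect to $d\sigma\,dt$ is at most $\delta^{-1}1\{0\le u\cdot x-t<\delta\}$. Lemma 8 therefore gives $\Lambda\le C\delta^d$. If $x\in A_\theta$ and $\psi_\theta(z)\ne0$, then $|u\cdot(z-x)|\le(B+1)\delta$. It follows that
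$$D(z)\le C\min\Big(1,\frac\delta{|z-x|}\Big),\qquad\int D^{d+1}dP\le C\delta^d.$$
By (3) with $p=d+1$,
$$E\hat\kappa\le Cn\delta^d+C(n\delta^d)^{1/(d+1)}.$$
Hence (iii) holds for $\delta=cM^{-36}n^{-1/d}$ with $c$ small, and Lemma 7 gives $R_{n,M}(\mathcal H)\ge c\delta/M^2$. ∎

*Proof of the lower bound in Theorem 2.* We now match moments by duality, a technique also used for statistical query lower bounds [8].

Let $\varphi$ be the standard normal density, and let $e_l$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. Mehler's formula gives $\sum_lr^le_l(y)^2\le(\pi(1-r^2))^{-1/2}$ for $0<r<1$. Taking $r=1-1/k$ with $k\ge2$ yields $\sum_{l<k}e_l^2\le2\sqrt k$. If $q$ is a polynomial of degree less than $k$, then $F=q\varphi$ lies in the span of $e_0,\dots,e_{k-1}$, so
$$\|F\|_\infty^2\le2\sqrt k\int F^2\le2\sqrt k\,\|F\|_\infty\int|F|.$$
On these polynomials, the functional $q\mapsto2h_0\int_0^{j\delta/M}q\varphi$ thus has $L^1(\varphi)$-norm at most $4\delta\sqrt k$. By the Hahn–Banach theorem, it equals $q\mapsto\int qr_j\varphi$ for a Borel function with $|r_j|\le4\delta\sqrt k$. We take $r_0=0$.

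Suppose that $d\ge4$, $\delta\le1$, $k$ is even, and $4\delta\sqrt k\le\gamma\le(H-h)/2$. With $\theta=u\sim\sigma$, set
$$\eta_{uj}(z)=h_0\operatorname{sgn}(u\cdot z-j\delta/M)+r_j(u\cdot z),\qquad A_u=\{z:0\le u\cdot z<\delta,\ |z|\ge\sqrt d/2\}.$$
Then $\eta_{uj}\in\mathcal H$. The density of $u_1$ is at most $\sqrt{d/(2\pi)}$, so (i) holds with $a=\delta$.

The projection of $X$ onto any fixed $(d-1)$-dimensional subspace has norm less than $\sqrt d/2$ with probability at most $e^{-c_1d}$, where $c_1$ is universal. Since $u\cdot X$ is independent of the projection onto $u^\perp$, (ii) holds with $\tau=h$ and $s=c/M$. Lemma 7 will therefore give $R_{n,M}(\mathcal H)\ge c_2\delta$ as soon as $E\hat\kappa\le c_3$, where $c_2,c_3$ depend only on $h,H,M$.

Each $\psi_u$ is a function of $u\cdot z$ whose Hermite coefficients of degree less than $k$ vanish. Hence $|\langle\psi_u,\psi_{u'}\rangle|\le4|u\cdot u'|^k$. Since $\nu_x\le\sigma/\delta$, the Schur test for this kernel gives
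$$\Lambda\le4\delta^{-1}Eu_1^k\le4\delta^{-1}(k/d)^{k/2}.$$

To bound $D$, we may assume $|x|\ge\sqrt d/2$, since otherwise $\nu_x=0$. Suppose that the projection of $z$ onto $x^\perp$ has norm at least $\sqrt d/2$. The conditions $u\cdot x,u\cdot z\in[0,\delta)$ confine the projection of $u$ onto the span of $x,z$ to a parallelogram of area at most $4\delta^2/d$. That projection has density at most $d/(2\pi)$, so the event has probability at most $\delta^2$. When $u\cdot z\notin[0,\delta)$, we have $|\psi_u(z)|\le2\gamma$. Thus $D(z)\le4\gamma^2+4\delta$ for such $z$, while $D\le4$ everywhere. By (4),
$$E\hat\kappa\le4\gamma^2+4\delta+4ne^{-c_1d}+4n\delta^{-1/2}(k/d)^{k/4}.\tag{6}$$

Fix $\gamma\le(H-h)/2$ with $4\gamma^2\le c_3/2$, and put $\delta=2\varepsilon/c_2$. Let $k$ be the largest even integer not exceeding $c_4\varepsilon^{-2}$. Here $c_4\le1/2$ is so small that $4\delta\sqrt k\le\gamma$ and $y\log(1/y)\le4c_1$ for $0<y\le c_4$. Note that $k/d\le c_4$.

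For $n\le(d/k)^{k/8}$, the last three terms of (6) sum to at most
$$4\delta+4e^{-c_1d/2}+4\delta^{-1/2}2^{-k/8}.$$
This is below $c_3/2$ for small $\varepsilon$, uniformly in $d\ge\varepsilon^{-2}$. Hence $R_{n,M}(\mathcal H)\ge2\varepsilon$ for all such $n$, and $N(\varepsilon)>(d/k)^{k/8}\ge(2d\varepsilon^2)^{c/\varepsilon^2}$. ∎

## Appendix A: Remaining lower bounds

### A.1 Proof of the lower bound in Theorem 3

Let $G:\mathbb R^{d-1}\to[0,1]$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. For $\rho\le1/4$, choose at least $c\rho^{1-d}$ disjoint balls of radius $\rho$ in $[-1/2,1/2]^{d-1}$, with centres $y_l$. Let $Q_l=\{z\in Q:|z'-y_l|<\rho\}$ and $\delta=c_0\rho^\beta$.

The parameter $\theta$ has the following independent components:

- a slope $v$, uniform on the ball of radius $c_0$ in $\mathbb R^{d-1}$;
- an intercept $t$, uniform on $[-c_0,c_0]$;
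- for each $l$, a uniformly random permutation $(\xi_{l0},\dots,\xi_{lM})$ of $(0,1/M,\dots,1)$.

Let $\eta_{\theta j}$ have the boundary function
$$g_{\theta j}(z')=t+v\cdot z'+\delta\sum_l\xi_{lj}\,G\Big(\frac{z'-y_l}\rho\Big).$$
If $c_0\le1$ is small enough, then $\eta_{\theta j}\in\mathcal B$. Put $A_\theta=\{z\in Q:0\le z_d-t-v\cdot z'\le\delta\}$.

Given $v$, the probability that $x\in A_\theta$ is at most $a=\delta/(2c_0)$. This proves (i) and shows that the $v$-marginal of $\nu_x$ is dominated by the law of $v$. Two boundaries with $j\ne j'$ differ by at least $\delta/M$ whenever $|z'-y_l|\le\rho/2$ for some $l$. Hence (ii) holds with $\tau=h$ and $s=c/M$.

If $x,z\in A_\theta$, then $|z_d-x_d-v\cdot(z'-x')|\le\delta$. The one-dimensional projections of $v$ have bounded densities, so
$$\nu_x(\theta:z\in A_\theta)\le q(z):=C\min\Big(1,\frac\delta{|z'-x'|}\Big),\tag{7}$$
and the left side vanishes unless $|z_d-x_d|\le\delta+|z'-x'|$. As $\psi_\theta$ vanishes on $Q\setminus A_\theta$,
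$$\int D^{d+1}dP\le C\int_{\mathbb R^{d-1}}(\delta+|y|)\min(1,\delta/|y|)^{d+1}dy\le C\delta^d.$$

Set $\lambda=\delta^2\rho^{d-2}$ if $d\ge3$, and $\lambda=\delta^2\log(1/\delta)$ if $d=2$. The integral of a radially decreasing function over a ball is largest when the ball is centred. Thus, for all $\theta$ and $l$,
$$\int_{A_\theta\cap Q_l}q\le C\delta\int_{|y|\le\rho}\min(1,\delta/|y|)\,dy\le C\lambda.$$

The event $x\in A_\theta$ depends only on $(v,t)$. Given $(v,t)$, the restrictions of $\psi_\theta$ to the sets $Q_l$ are independent. Each has mean zero, because exchanging $\xi_{lj}$ and $\xi_{lj'}$ changes its sign. Using this, then the Cauchy–Schwarz inequality, and then (7), we obtain
$$\int\langle f,\psi_\theta\rangle^2d\nu_x\le4\sum_l\int\Big(\int_{A_\theta\cap Q_l}|f|\Big)^2d\nu_x\le C\lambda\sum_l\int\!\!\int_{A_\theta\cap Q_l}\frac{f^2}q\,dz\,d\nu_x\le C\lambda\|f\|_2^2.$$
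Hence $\Lambda\le C\lambda$. Since $\delta^d\le\lambda$, inequality (3) with $p=d+1$ shows that (iii) holds when $n\lambda\le cM^{-24(d+1)}$. This is satisfied by $\delta=cM^{-C}\delta_n$ for suitable $c,C$, and Lemma 7 gives $R_{n,M}(\mathcal B)\ge c\delta/M^2$. ∎

### A.2 Proof of the lower bound in Theorem 4

Let $G(y)=(y(1-y))_+^\beta$ and
$$\zeta(y)=\sum_{i=0}^d(-1)^i\binom di\,G\big((d+1)y-i\big).$$
This function has finite $C^\beta$ norm and is supported on $[0,1]$. As a $d$th finite difference, it satisfies the moment conditions of Lemma 8. Its summands have disjoint supports, so the set $\{0<|\zeta|\le y\}$ has length at most $C\min(1,y^{1/\beta})\le Cy^\alpha$.

Let $m$ be the largest multiple of $M+1$ with $m\delta\le c_1\delta^{\alpha\beta}$, where $c_1\le1/8$. Since $\alpha\beta<1$, we have $m\delta\ge c_1\delta^{\alpha\beta}/2$ whenever $\delta\le cM^{-C}$. Let $\theta$ consist of $(u,t)$, distributed as in the proof of Theorem 1, and independent random signs $\xi_0,\dots,\xi_{m-1}$. Put $e_{jl}=-1$ if $l\equiv j\pmod{M+1}$, and $e_{jl}=1$ otherwise. Define
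$$\eta_{\theta j}=c_0\delta^\beta\sum_{l=0}^{m-1}\xi_le_{jl}\,\zeta_{u,t+l\delta},\qquad A_\theta=\{z\in Q:0\le u\cdot z-t<m\delta\}.$$
For small $c_0$, the Hölder condition holds and $|\eta_{\theta j}|\le1/2$. The density of $u\cdot X$ is bounded uniformly in $u$, so
$$P(0<|\eta_{\theta j}|\le y)\le Cm\delta\Big(\frac y{c_0\delta^\beta}\Big)^\alpha\le C_0y^\alpha$$
for small $c_1$. Thus $\eta_{\theta j}\in\mathcal S$.

Condition (i) holds with $a=4m\delta$. Two alternatives are negatives of each other on $2m/(M+1)$ slabs of width $\delta$, so (ii) holds with $\tau=c\delta^\beta$ and $s=c/M$. Averaging over the signs and applying Lemma 8 to each of the $m$ terms gives
$$\Lambda\le C(m\delta)^{-1}\delta^{2\beta}\,m\,\delta^{d+1}=C\delta^{2\beta+d}.$$
Also $D\le C\delta^{2\beta}$, so $\int D^pdP\le C\delta^{2\beta+d}$ for $p=\lceil1+d/(2\beta)\rceil$. By (3), condition (iii) holds for $\delta=cM^{-C}n^{-1/(2\beta+d)}$. Lemma 7 now gives $R_{n,M}(\mathcal S)\ge c\delta^{\beta(1+\alpha)}/M^2$. ∎

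## Appendix B: Upper bounds

In Theorems 1, 3 and 4 we may assume that $n$ is large.

**Theorem 1.** Let $\hat f(x)=\operatorname{sgn}\sum_i1\{|X_i-x|\le\rho\}Y_i$. Suppose that $x\in Q$ is farther than $\rho$ from the hyperplane, and put $v=P(|X-x|\le\rho)\ge c\rho^d$. Each summand has variance at most $v$, and its mean has the correct sign and absolute value at least $hv$. By Bernstein's inequality, the error probability at $x$ is at most $e^{-cn\rho^d}$. The remaining points have measure at most $C\rho$. Taking $\rho=C(\log n/n)^{1/d}$ proves the bound. ∎

**Theorem 2.** For $\delta\le1/2$, put $r=1-\delta^2$ and $\bar\eta(x)=E\eta(rx+\sqrt{1-r^2}Z)$, where $Z\sim N(0,I_d)$. We have
$$u\cdot\big(rx+\sqrt{1-r^2}Z\big)-t=r(u\cdot x-t)-\delta^2t+\sqrt{1-r^2}\,u\cdot Z.$$
If $|u\cdot x-t|\ge C_1\delta$ with $C_1=C_1(h)$ large, this has the sign of $u\cdot x-t$ with probability at least $1-h/4$. For such $x$, it follows that $\bar\eta(x)\operatorname{sgn}\eta(x)\ge h/2$.

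Let $\mathrm{He}_I$ be the orthonormal Hermite polynomials on $\mathbb R^d$, and take the sign of
$$\hat\eta(x)=\frac1n\sum_{i=1}^nY_i\sum_{|I|<k}r^{|I|}\mathrm{He}_I(X_i)\mathrm{He}_I(x).$$
The Hermite coefficients of $\bar\eta$ are $r^{|I|}\langle\eta,\mathrm{He}_I\rangle$, so $E\|\hat\eta-\bar\eta\|_2^2\le r^{2k}+(d+1)^k/n$. By Markov's inequality, the expected excess risk is at most
$$C_1\delta+4h^{-2}\big(e^{-2k\delta^2}+(d+1)^k/n\big).$$
This is at most $\varepsilon$ for $\delta=\varepsilon/(2C_1)$, $k=\lceil C\varepsilon^{-2}\log(1/\varepsilon)\rceil$ and $n\ge C(d+1)^k/\varepsilon$. ∎

**Theorem 3.** If $|x_d|>1/4$, predict $-\operatorname{sgn}x_d$, which is correct. Now fix $x$ with $|x_d|\le1/4$. After reflecting coordinates, we may assume $x'\in[-1/2,0]^{d-1}$.

Let $K$ be a bounded function supported on $[0,1]^{d-1}$, with integral one and vanishing moments of all orders $1\le l<\beta$. Put $B=4dL\int|K|$ and
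$$W_r(z)=\frac1{2hr^{d-1}}K\Big(\frac{z'-x'}r\Big)1\{|z_d-x_d|\le Br\}.$$
For small $r$, this function is supported in $Q$. Writing $[\cdot]_y$ for truncation to $[-y,y]$ and integrating over $z_d$, we get
$$\langle W_r,\eta\rangle=\int K(y)\,[g(x'+ry)-x_d]_{Br}\,dy.$$

Let $\Delta=g(x')-x_d$. On the support of $K$ we have $|g(x'+ry)-g(x')|\le dLr$. If $|\Delta|\le Br/2$, the truncation is inactive, and Taylor's formula gives $|\langle W_r,\eta\rangle-\Delta|\le Cr^\beta$. If $|\Delta|>Br/2$, then $|\langle W_r,\eta\rangle-[\Delta]_{Br}|\le Br/4$. In both cases,
$$\operatorname{sgn}(\Delta)\langle W_r,\eta\rangle\ge\tfrac12\min(|\Delta|,Br)\qquad\text{whenever }|\Delta|\ge C_1r^\beta.\tag{8}$$

Let $\rho=\delta_n^{1/\beta}$. Set $J=1$ if $d\ge3$, and $J=\lceil\frac12\log_2(\rho/\delta_n)\rceil\asymp\log n$ if $d=2$. Define
$$W=\frac1J\sum_{j=0}^{J-1}W_{2^{-j}\rho},\qquad\hat f(x)=\operatorname{sgn}\sum_iW(X_i)Y_i.$$
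The smallest bandwidth is $r_*=2^{1-J}\rho\ge\sqrt{\rho\delta_n}$. We claim that
$$\|W\|_2^2+r_*\|W\|_\infty\le Cn\delta_n^2.\tag{9}$$
For $d\ge3$, both terms are at most $C\rho^{2-d}=Cn\delta_n^2$. For $d=2$, we have $\|W_r\|_\infty\le C/r$ and $|\langle W_r,W_{r'}\rangle|\le Cr'/r$ for $r'\le r$. Summing geometric series bounds both terms by $C/J\le Cn\delta_n^2$.

By (8), (9) and Bernstein's inequality, the error probability at any $x$ with $|\Delta|\ge C_1\delta_n$ is at most $\exp(-c\min(|\Delta|,Br_*)^2/\delta_n^2)$. Integrating over $x$ bounds the expected excess risk by $C\delta_n+\exp(-c\rho/\delta_n)$. Since $\beta>1$, this is at most $C\delta_n$. ∎

**Theorem 4.** Every $\eta\in\mathcal S$ lies in a fixed $d$-variate $\beta$-Hölder ball. For such regression functions, under the margin condition and for uniform design, Theorem 3.3 of [1] bounds the expected excess risk of a local polynomial plug-in classifier by $Cn^{-\beta(1+\alpha)/(2\beta+d)}$. The underlying estimator is linear in the labels, apart from two modifications. It is replaced by a constant on an event determined by the design, and it is truncated in a way that does not affect the predicted label. The classifier is therefore label-linear. ∎
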